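# Gradient Aggregation and Margin Maximization: A Dichotomy for Multi-Objective Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective training replaces hand-tuned loss weights by a rule that merges the gradients of the objectives. We classify the trade-offs on which such a rule can settle after the training data are fitted. Every semialgebraic rule that respects rotations and common rescaling obeys a dichotomy. Either its limiting weights are those of a product of margins with rank-dependent exponents, or there is a homogeneous model on which it drives all losses to zero while the margins oscillate forever. Conversely, each such product is the implicit objective of an explicit rule, including on nonsmooth deep networks. It follows that the $\alpha$-fair methods have a phase transition at $\alpha=1$, and that the max-min method MGDA has the *largest* margin as its implicit objective. CAGrad can oscillate forever, as can the AdvIBP rule for joint adversarial and certified training.

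## 1 Introduction

Leading methods for certified robustness combine an adversarial loss with a loss computed by interval bound propagation, or IBP (Gowal et al. 2018; De Palma et al. 2024). Fan and Li (2021) treat this as a two-objective problem. Their method, AdvIBP, follows the bisector of the two gradients when they agree. When they conflict, it projects one gradient orthogonally to the other. With exact gradients and infinitesimal steps, this is an instance of

$$\dot\theta=A\big(-\nabla L_1(\theta),\dots,-\nabla L_m(\theta)\big).\tag{1}$$

No loss weights appear in (1), so the rule $A$ chooses the trade-off. Two lines of work bear on which trade-off it chooses.

**Gradient aggregation.** Rules of the form (1) include MGDA (Désidéri 2012), the equiangular method EDM (Katrutsa et al. 2020), CAGrad (Liu et al. 2021), Nash-MTL (Navon et al. 2022) and FairGrad (Ban and Ji 2024). Quinton and Rey (2024) and Hu, Ho and Yu (2026) give general frameworks. The usual guarantee is Pareto stationarity. It cannot distinguish between rules when all losses and gradients tend to zero.

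**Implicit bias.** For a single loss, this regime is described by margins (Soudry et al. 2018). Gradient flow on a homogeneous network converges in direction to a stationary point of the normalized margin (Lyu and Li 2020; Ji and Telgarsky 2020). Related results cover adversarial training (Lyu and Zhu 2022) and stochastic subgradients (Schechtman and Schreuder 2025). Fixed loss weights do not change the margin problem (Xu, Ye and Ruan 2021). These analyses start from one loss that is being minimized, whereas (1) is generally not a gradient flow.

**This work: a classification of the possible trade-offs.** Write $\gamma_i$ for the margin of objective $i$. We show that a rule that never cycles must behave, late in training, as though it maximizes $\prod_i\gamma_i^{w_i}$. The exponents may depend on the *order* of the margins, and on nothing else. We determine exactly which exponents occur. Table 1 lists the consequences for known methods.

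| Rule | Long-run behavior | Source |
|---|---|---|
| Fixed weighted sum | implicit objective $\min_i\gamma_i$ | earlier work |
| FairGrad, $\alpha<1$ | implicit objective $\min_i\gamma_i$ | Corollary 1 |
| Nash-MTL; bisector for $m=2$ | implicit objective $\prod_i\gamma_i$ | Corollary 1 |
| FairGrad, $\alpha>1$; MGDA | implicit objective $\max_i\gamma_i$ | Corollary 1 |
| Projection with priority to objective 1 | implicit objective $\gamma_1$ | Theorem 2 |
| CAGrad for $m=2$; EDM for $m\ge3$ | can cycle | Corollary 2 |
| AdvIBP | can cycle | Corollary 3 |

*Table 1: Implicit objectives are meant in the sense of stationarity on the unit sphere, subject to nonnegative margins.*

**Main contributions.**

- A dichotomy for all semialgebraic aggregators. It assumes neither continuity nor the existence of an implicit objective.
- A matching converse. Each permitted objective is realized by an explicit rule, for which we prove existence of the flow, convergence of the objective and stationarity of the limits.
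- A ReLU network on which the AdvIBP direction rule, with exact attacks, never converges in direction.

## 2 Background

**Margins and losses.** There are $m\ge2$ objectives and $n$ parameters. Objective $i$ has finitely many margin functions $q_{ij}$, partitioned by training example $x$ into groups $J_{i,x}$. Its cross-entropy loss and its margin are

$$L_i(\theta)=\sum_x\log\Big(1+\sum_{j\in J_{i,x}}e^{-q_{ij}(\theta)}\Big),\qquad \gamma_i(\theta)=\min_jq_{ij}(\theta).$$

**Assumption 1.** Each $q_{ij}$ is locally Lipschitz, semialgebraic and positively homogeneous of a common degree $k\ge1$.

This holds for the logit differences of a bias-free ReLU network with $k$ layers. It also holds for their minima over an $\ell_\infty$ ball and for their IBP lower bounds.

We write $\rho=\|\theta\|$ and $\hat\theta=\theta/\rho$, and we use $\partial$ for the Clarke subdifferential. Let $D_i(\theta)$ be the convex hull of the sets $\partial q_{ij}(\theta)$ with $q_{ij}(\theta)=\gamma_i(\theta)$.

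**Aggregators.** An *aggregator* assigns a unit vector $A(G)$ to each tuple $G=(G_1,\dots,G_m)$ lying in a common open half-space through the origin of $\mathbb R^n$. We require that:

1. $A(G)$ is a nonnegative combination of the $G_i$.
2. $A(cUG_1,\dots,cUG_m)=UA(G)$ for every $c>0$ and orthogonal $U$.
3. $A$ is semialgebraic.

The last condition permits arithmetic, norms, comparisons and exact solution of polynomial optimization problems. A *trajectory* is a locally absolutely continuous curve such that, for almost every $t$, $\dot\theta=A(G)$ for some $G_i\in-\partial L_i(\theta)$.

**Choquet products.** A *capacity* is a monotone set function $\nu$ on $\{1,\dots,m\}$ with value $0$ on the empty set and $1$ on the full set. If $\gamma_{\pi(1)}\ge\dots\ge\gamma_{\pi(m)}\ge0$, put

$$w^\nu_{\pi(j)}(\gamma)=\nu\{\pi(1),\dots,\pi(j)\}-\nu\{\pi(1),\dots,\pi(j-1)\},\qquad W_\nu(\gamma)=\prod_i\gamma_i^{w_i^\nu(\gamma)},$$

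with $0^0=1$. Thus $\log W_\nu$ is the Choquet (1954) integral of the log-margins. The minimum, maximum, median and geometric mean have this form. The arithmetic and harmonic means do not. Choquet integrals also appear in axiomatic bargaining (Ok and Zhou 2000).

## 3 Methodology

**Overview.** Late in training, the gradient of objective $i$ has size roughly $e^{-\rho^k\gamma_i(\hat\theta)}$. A semialgebraic rule can extract only finitely many comparisons from such widely separated scales, so it has a well-defined late-phase limit. If two states of this limit disagree about the relative worth of the objectives, we build a model that alternates between them. This resembles the cycles of non-integrable preferences in demand theory (Hurwicz and Richter 1979).

### 3.1 The Late-Phase Limit of an Aggregator

A *frame* is a linearly independent tuple $u=(u_1,\dots,u_m)$. Given finitely many hyperplanes in $\mathbb R^m$, the *cells* are the components of their complement in $(0,\infty)^m$.

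Call $u$ *regular* if each cell $C$ has a unit vector $d_C(u)$ with the following property. For every $\tau>0$ there is a neighborhood $\mathcal U$ of $u$ such that, for every compact $K\subset C$ and all sufficiently large $R$,

$$\|A(e^{-Ry_1}u'_1,\dots,e^{-Ry_m}u'_m)-d_C(u)\|\le\tau\qquad(y\in K,\ u'\in\mathcal U).$$

Regularity is preserved by rotations and by positive rescaling of each $u_i$.

**Lemma 1.** For every aggregator there are finitely many linear hyperplanes, each containing $\mathbf 1=(1,\dots,1)$, such that all frames outside a proper algebraic subset are regular.

Fix such hyperplanes, and include all those of the form $y_i=y_j$. Write $d_C(u)=\sum_i\alpha_iu_i$, where $\alpha_i\ge0$. The *share* of objective $i$ is $w_i=\alpha_i\langle u_i,d_C(u)\rangle$. The shares sum to one.

A regular frame is *cooperative* in $C$ if $\langle u_i,d_C(u)\rangle>0$ for all $i$. Regular frames with pairwise acute angles are always cooperative. We say that $A$ has *type* $\nu$ if, for every cell $C$ and $\gamma\in C$, every cooperative frame has shares $w^\nu(\gamma)$.

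### 3.2 Joint Training as Bargaining

A *tree mean* is a function of $\sigma\in[0,\infty)^m$ computed by a finite tree. Its leaves are coordinates of $\sigma$. Each internal node $v$ computes a power mean of its children,

$$M_v=\Big(\sum_c\kappa_cM_c^{\,p}\Big)^{1/p},\qquad \kappa_c>0,\quad\sum_c\kappa_c=1,\quad p\in[-\infty,1]\setminus\{0\}.$$

The exponent may vary between nodes, and $p=-\infty$ means the minimum. Given tree means $M_a$ and positive weights $\mu_a$ summing to one, put $M=\prod_aM_a^{\mu_a}$. Its *bargaining rule* is

$$A_M(G)=\arg\max\{M(\sigma):\ \|d\|\le1,\ \sigma_i=\langle G_i,d\rangle\ge0\},\tag{2}$$

where the maximum is over $d$. This extends the constructions of Navon et al. (2022) and Ban and Ji (2024).

Let $\Lambda_a$ be obtained from tree $a$ by replacing each node with $p>0$ by a **minimum** and each node with $p<0$ by a **maximum**. The order reverses because a large margin means a small loss. Define $\nu_M(S)=\sum_a\mu_a\Lambda_a(\mathbf 1_S)$. Then

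$$W_{\nu_M}=\prod_a\Lambda_a^{\mu_a}.$$

### 3.3 Theoretical Analysis

We say that $A$ *cycles* if there are margins satisfying Assumption 1, and a nonempty open set of initial points, from which every Filippov solution of (1) exists for all time and satisfies the following.

1. The $q_{ij}$ are $C^1$ near $\theta(t)$ except at isolated times. All losses tend to zero, and $\gamma(\hat\theta)$ stays in a compact subset of $(0,\infty)^m$.
2. The projection of $\theta$ onto a fixed plane makes $\Theta(\log t)$ turns by time $t$.
3. $W(\gamma(\hat\theta(t)))$ fails to converge for every continuous $W$ that strictly increases when all its arguments increase.

Filippov solutions are used so that discontinuous rules are covered. For continuous $A$, they are trajectories by item 1.

**Theorem 1 (dichotomy).** *Let $n\ge m+1$. Every aggregator that does not cycle has type $\nu$ for a unique capacity $\nu$.*

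*Moreover, suppose $A$ has type $\nu$. Consider a trajectory on which $\rho\to\infty$, $\hat\theta\to\bar\theta$ with $\gamma(\bar\theta)$ in a cell, and $(G_i/\|G_i\|)_i$ converges to a regular frame. Then $\bar\theta$ is stationary for $W_\nu\circ\gamma$ on the sphere:*

$$k\bar\theta=\sum_iw_i^\nu(\gamma(\bar\theta))\,\frac{h_i}{\gamma_i(\bar\theta)},\qquad h_i\in D_i(\bar\theta).$$

For bargaining rules, no convergence or regularity assumption is needed.

**Theorem 2 (convergence).** *Suppose $L_i(\theta_0)<1/e$ for all $i$. A trajectory of $A_M$ from $\theta_0$ exists for all time, and every such trajectory satisfies the following.*

*(a) $\rho=\Theta(t)$, the value $W_{\nu_M}(\gamma(\hat\theta))$ converges to a positive limit, and $\int_0^\infty t\,\|d\hat\theta/dt\|^2dt<\infty$.*

*(b) Let $\bar\theta$ be a limit point of $\hat\theta$, and put $\bar\gamma=\gamma(\bar\theta)$. Then $\bar\gamma\ge0$. Suppose $0$ is not in the convex hull of the sets $D_j(\bar\theta)$ with $\bar\gamma_j=0$, which is automatic if $\bar\gamma>0$. Then*

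$$k\bar\theta=\sum_a\mu_a\sum_{i:\,\bar\gamma_i=\Lambda_a(\bar\gamma)}w_i^a\,\frac{h_i}{\bar\gamma_i}+\sum_{j:\,\bar\gamma_j=0}\lambda_jh_j,\tag{3}$$

*where $h_i\in D_i(\bar\theta)$, $\lambda_j\ge0$, and $w^a$ is a probability vector on the indicated leaves of tree $a$.*

*(c) If all exponents are finite and some limit point has only positive margins, then $\hat\theta$ converges.*

Equation (3) is the KKT condition for maximizing $W_{\nu_M}\circ\gamma$ on the sphere subject to $\gamma\ge0$, with each factor free to mix its tied leaves.

**Theorem 3 (completeness).** *Every capacity is the type of a bargaining rule that is an aggregator and does not cycle. The exponents $1$ and $-1$ suffice.*

## 4 Case Studies

**Fair aggregation.** FairGrad with parameter $\alpha\ne1$ is (2) with a single power mean of exponent $1-\alpha$. MGDA is the case $\alpha=\infty$. Nash-MTL, the case $\alpha=1$, uses $m$ one-leaf trees. We say that the objectives have *private heads* if each has a parameter block that enters only its own margins, and these margins vanish when the block is zero.

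**Corollary 1.** *The objective in Theorem 2 is $\min_i\gamma_i$ for $\alpha<1$, the geometric mean for $\alpha=1$, and $\max_i\gamma_i$ for $\alpha>1$. The direction converges for $\alpha\le1$. With private heads, the margins at every limit point are all equal if $\alpha<1$, and each is either maximal or zero if $\alpha>1$.*

The first two sentences follow directly from Theorem 2, and the last is proved in Appendix C. So the rules that are fairest at each step have the least fair implicit objective.

Zero margins do occur. Take two linear margins whose gradients form an obtuse angle. MGDA lowers both losses at the same rate, so the initially larger loss stays bounded away from zero.

**Angle-dependent rules.**

**Corollary 2.** *Let $n\ge m+1$. CAGrad with $m=2$ and parameter $0<c<1$ cycles. EDM with $m\ge3$ cycles.*

*Proof.* CAGrad maximizes $\min_i\langle G_i,d\rangle$ over $\|d-\bar G\|\le c\|\bar G\|$, where $\bar G$ is the mean gradient. Take unit vectors with $\langle u_1,u_2\rangle=t>0$. On the cell $\gamma_1<\gamma_2$, the limit direction is proportional to $u_1+cu_2$. The share ratio is $c(c+t)/(1+ct)$, which depends on $t$.

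EDM follows the shortest convex combination of the unit gradients. Near an orthonormal frame its shares are proportional to $\Gamma^{-1}\mathbf 1$, where $\Gamma$ is the Gram matrix. These are not constant when $m\ge3$.

Regular frames are dense, so neither rule has a type. Apply Theorem 1. ∎

**Adversarial and certified training.** Since $\gamma_{\rm IBP}\le\gamma_{\rm adv}$, every Choquet product reduces to $\gamma_{\rm adv}^{\,w}\gamma_{\rm IBP}^{\,1-w}$ for some $w\in[0,1]$. A fixed weighted sum gives $w=0$, and the bisector gives $w=1/2$. Following the adversarial gradient, and projecting it on conflict, is (2) with $M=\sigma_{\rm adv}$ and gives $w=1$. Theorem 2 applies to each of the last two rules. AdvIBP switches between them.

**Corollary 3.** *There is a ReLU network with two trainable parameters on which the AdvIBP direction rule, applied to the exact adversarial loss and the IBP loss, cycles.*

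With a fixed priority, this rule has the same type as the bisector. Having a type is therefore necessary, but not sufficient, to exclude cycles.

## 5 Conclusion

The late-phase types of non-cycling aggregators are exactly the capacities, and the corresponding objectives are the Choquet products of margins. For adversarial and certified training, this leaves one degree of freedom.

The results concern continuous time and exact gradients. They do not cover rules that read loss values or keep a memory. The cycling models are worst-case constructions. Directional convergence for MGDA, and at limits with a zero margin, is not established here.

## Appendix

### A Preliminaries

The losses are definable in the o-minimal structure $\mathbb R_{\exp}$. We use three facts.

- **Chain rule** (Davis et al. 2020, Theorem 5.8). Let $f$ be locally Lipschitz and definable. Along an absolutely continuous curve, for almost every $t$, $(f\circ\theta)'=\langle h,\dot\theta\rangle$ for all $h\in\partial f(\theta)$.
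- **Projection formula** (Bolte et al. 2007, Corollary 9). Such an $f$ has a finite definable $C^1$ stratification on which every Clarke subgradient projects to the gradient of $f$ along the stratum.
- **Kurdyka's inequality** (Kurdyka 1998; Bolte et al. 2007, Theorem 10 and Remark 8). Let $f>0$ be definable and $C^1$ on a bounded definable manifold. There is a continuous increasing $\psi$ with $\psi(0)=0$, of class $C^1$ away from $0$, such that $\psi'(f)\|\nabla f\|\ge1$ wherever $f$ is small enough.

Put $\phi_i=\log(1/L_i)-1$. For $G_i\in-\partial L_i$, put $g_i=G_i/(L_i\rho^{k-1})$.

**Lemma 2.** *Where $L_i<1/e$, the vector $g_i$ is bounded and*

$$0<\phi_i\le\gamma_i(\theta)\le\phi_i+O(1),\qquad k\phi_i\le\langle G_i,\theta\rangle/L_i\le k\phi_i+O(1).$$

*If $\rho\to\infty$ and $\hat\theta\to\bar\theta$ in this region, every limit of $g_i$ equals $\omega h$ with $h\in D_i(\bar\theta)$ and $\omega\in[1/2,1]$. If $\gamma_i(\bar\theta)>0$, then $\omega=1$.*

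*Proof.* Drop the index $i$, let $N$ be the number of margins, and put $S_x=\sum_{j\in J_x}e^{-q_j}$. From $S_x\le e^L-1\le Le^L$ we get $\gamma\ge\log(1/L)-L$. Also $L\le Ne^{-\gamma}$. This gives the first chain.

Next, $G/L=\sum_j\omega_jh_j$, with $h_j\in\partial q_j(\theta)=\rho^{k-1}\partial q_j(\hat\theta)$ and $\omega_j=e^{-q_j}/((1+S_x)L)$. Writing $\ell_x=\log(1+S_x)$, we have $L\sum_j\omega_j=\sum_x(1-e^{-\ell_x})$. Hence

$$1-L/2\le\sum_j\omega_j\le1,\qquad\omega_j\le e^{1+\gamma-q_j}.$$

Euler's identity gives $\langle h_j,\theta\rangle=kq_j$, and

$$\phi\le(1-L/2)(\log(1/L)-L)\le\sum_j\omega_jq_j\le\gamma+N.$$

This gives the second chain. In the limit, the weights of inactive margins vanish, and $\partial q_j$ has a closed graph. ∎

### B Proof of Theorem 1

**Proof of Lemma 1.** We use the dominant-monomial argument familiar from logarithmic limit sets (Bergman 1971). By common scale invariance we may put $t_m=1$. Let $f(t,u)$ be one coordinate of $A(t_1u_1,\dots,t_mu_m)$. Since $f$ is semialgebraic, there are nonzero polynomials

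$$Q=\sum_\beta t^\beta Q_\beta(u,f),\qquad E=\sum_\beta t^\beta E_\beta(u)$$

such that $Q$ vanishes on the graph of $f$, and $f$ is continuous where $E\ne0$. Only nonzero coefficients are listed.

Substitute $t_i=e^{-R(y_i-y_m)}$, and take the hyperplanes in $y$ on which two distinct listed monomials coincide. They contain $\mathbf 1$. Exclude those $u$ for which some $E_\beta(u)=0$ or some $Q_\beta(u,\cdot)\equiv0$.

Fix a remaining $u$. Let $Z$ be the finite set of real roots of the $Q_\beta(u,\cdot)$, and let $\tau$ be less than half of every gap in $Z$. On a small ball around $u$, all $|E_\beta|$ are bounded below. So are all $|Q_\beta(u',f)|$, for $f\in[-1,1]$ at distance at least $\tau$ from $Z$.

On a compact convex subset $K$ of a cell, one monomial of each polynomial dominates uniformly as $R\to\infty$. For large $R$, therefore, $f$ is continuous and lies within $\tau$ of $Z$. By connectedness it stays near a single root. Enlarging $K$ or shrinking $\tau$ does not change that root. Repeat for each coordinate of $A$. ∎

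A *mode* on a cell $C$ consists of vectors $y_1,\dots,y_m\in\mathbb R^{n-1}$ such that the frame $((1,y_i))_i$ is regular, and its limit direction in $C$ is proportional to $(1,\zeta,0,\dots,0)$ with $\zeta>0$. A *drift* of the mode is any positive multiple of the vector of first coordinates $(y_{i,1})_i$.

**Lemma 3.** *Let $n\ge m+1$, and let a cooperative frame in $C$ have shares $w$. Every $v$ with $\langle w,v\rangle>0$ is a drift of a mode on $C$.*

*Proof.* Put $d=d_C(u)$ and $c_i=\langle u_i,d\rangle$. For small $t>0$, define $\beta>0$ by

$$\beta^2=\sum_i\frac{w_i}{1+tv_i}=1-t\langle w,v\rangle+O(t^2).$$

Let $e_0$ be the vector in the span of $u$ with $\langle u_i,e_0\rangle=c_i/(\beta(1+tv_i))$. Then $e_0=d+O(t)$ and $\langle d,e_0\rangle=\beta$. Hence $\|e_0\|^2=\beta^2+O(t^2)<1$. Add a vector orthogonal to the frame to obtain a unit vector $e$.

Write $u_i/\langle u_i,e\rangle=e+y_i$ and $d/\beta=e+z$, where $y_i,z\perp e$. Then $z\ne0$, and $\langle y_i,z\rangle=tv_i$. Rotate $e$ and $z/\|z\|$ to the first two coordinate vectors. ∎

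We consider two configurations at a point $\gamma^\circ\in(0,\infty)^m$.

- **Interior.** The point lies in a cell $C^+=C^-$. Put $b=0$.
- **Wall.** The point lies on exactly one hyperplane $\langle a,\cdot\rangle=0$, and $C^\pm$ are the adjacent cells on which $\pm\langle a,\cdot\rangle>0$. Put $b=(a_i\gamma^\circ_i)_i$.

In both, $\langle b,\mathbf 1\rangle=0$.

**Lemma 4.** *In either configuration, suppose there are modes on $C^\pm$ with drifts $v^\pm\perp b$ such that every coordinate of $v^++v^-$ is negative. Then $A$ cycles.*

*Proof.* We choose a small $\delta$, then a small $\eta$, then a large initial norm. Constants in $O(\cdot)$ are independent of these choices. Constants in $O_\delta(\cdot)$ may depend on $\delta$.

*Step 1: a periodic profile.* Write the modes as $y_i^\pm=(v_i^\pm/\ell^\pm,B_i^\pm)$ with $\ell^\pm>0$, and put $T=\ell^++\ell^-$. Fix $\kappa>0$ so small that both vectors

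$$\Delta^\pm=-\tfrac12(v^++v^-)\mp\kappa b$$

are positive. Divide the real line into alternating $+$ and $-$ intervals of lengths $\ell^\pm$. Define three continuous piecewise linear functions:

- $F$ has $F(0)=0$ and slope $v^\pm/\ell^\pm$ on the $\pm$ intervals.
- $B_i$ equals $B_i^\pm$ on the $\pm$ intervals, except that it interpolates linearly within $\delta/2$ of each endpoint.
- $J$ is constant except within $\delta$ of each endpoint. Around the right end of a $\pm$ interval it rises linearly by $\Delta^\pm$. We normalize it so that $\langle b,J\rangle=\pm\kappa\|b\|^2/2$ on the flat parts of the $\pm$ intervals.

For $z=(s,\xi)\in\mathbb R\times\mathbb R^{n-2}$ with $\|\xi\|\le\delta^2$, set

$$\tilde s=s-\frac{\|\xi\|^2}{2\delta^2},\qquad f_i(z)=F_i(s)+\langle B_i(s),\xi\rangle+J_i(\tilde s).$$

For larger $\xi$, first project $\xi$ onto this ball. Since $v^++v^-+\Delta^++\Delta^-=0$, the function $f$ is $T$-periodic in $s$.

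The tube $\|\xi\|<\delta^2$ consists of *ramps*, where $J(\tilde s)$ is rising, and *plateaus*, where it is flat. Since $|\tilde s-s|\le\delta^2/2$,

$$\nabla f_i=y_i^\pm\ \text{ on plateaus},\qquad\nabla f_i=\frac{\Delta_i^\pm}{2\delta}\Big(1,-\frac{\xi}{\delta^2}\Big)+O(1)\ \text{ on ramps}.\tag{4}$$

*Step 2: the margins.* Divide the first coordinate plane into $N$ equal sectors, and put $\eta=(2/T)\tan(\pi/N)$. In each sector use rotated coordinates $\theta=(R,S,X)$, with $R$ along its central ray. Give each objective one margin,

$$q_i(\theta)=\gamma_i^\circ R\,(1+\eta f_i(z)),\qquad z=\frac{(S,X)}{\eta R},$$

and put $q_i=0$ when $R=0$. Periodicity makes $q_i$ continuous across sectors. It is semialgebraic and homogeneous of degree one. Where it is differentiable,

$$\nabla q_i/\gamma_i^\circ=\big(1+\eta f_i-\eta\langle z,\nabla f_i\rangle,\ \nabla f_i\big)=\big(1+O_\delta(\eta),\ \nabla f_i\big).\tag{5}$$

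So $q_i$ is Lipschitz, and Assumption 1 holds. We continue $s$ across sectors by adding multiples of $T$.

*Step 3: velocities.* By (5), the $R$-component $d_R$ of the velocity $d$ is bounded below by a positive constant. Thus $R=\Theta(t)$. With a prime denoting $\eta\,d/d\log R$,

$$z'=d_{(S,X)}/d_R-\eta z.$$

On a ramp, $d$ is a nonnegative combination of the gradients. By (4) and (5), $z'=K\nabla\tilde s+O(1)$ with $K=\Theta(1/\delta)$. Hence $s$ and $\tilde s$ increase, and

$$d\xi/ds=-\xi/\delta^2+O(\delta).\tag{6}$$

On a $\pm$ plateau, $\langle b,f\rangle=\pm\kappa\|b\|^2/2+O(\delta^2)$. In either configuration, $q/R$ therefore stays in a compact subset of $C^\pm$. Moreover $G_i=e^{-q_i+O(1)}(1+O_\delta(\eta),y_i^\pm)$. By regularity, $z'$ is as close as we wish to $(\zeta^\pm,0)$ once $\eta$ is small and $R$ is large. So again $s$ and $\tilde s$ increase, and we may require

$$\|d\xi/ds\|\le\delta^2/(4T).\tag{7}$$

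These estimates are preserved by convex combinations of nearby velocities. Both $s$ and $\tilde s$ increase on both sides of every surface of nonsmoothness, and each such surface is a level set of $s$ or $\tilde s$. Filippov solutions therefore cross them at isolated times.

*Step 4: trapping.* Start on a plateau with $\|\xi\|<\delta^2/2$ and $R$ large. By (7), the solution reaches the next ramp with $\|\xi\|<3\delta^2/4$. By (6), this bound persists on the ramp. There $s$ advances by at least $\delta$, so at the exit

$$\|\xi\|\le\delta^2e^{-1/\delta}+O(\delta^3)<\delta^2/2.$$

By induction, the solution stays in the tube forever.

The derivative $ds/d\log R$ lies between positive constants, which gives $\Theta(\log t)$ turns. The normalized margins are $\gamma_i^\circ(1+\eta f_i+O(\eta^2))$, so they stay in a compact positive set and all losses vanish. Across each ramp, every $f_i$ rises by $\Delta_i^\pm+O(\delta)$. Thus all normalized margins rise together by a fixed amount infinitely often. By compactness, so does any $W$ as in the definition of cycling. ∎

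**Proof of Theorem 1.** Suppose $A$ does not cycle. In either configuration, let $w^\pm$ be the shares of cooperative frames in $C^\pm$. We claim that $w^+-w^-$ is a multiple of $b$.

Otherwise there is $v\perp b$ with $\langle w^+-w^-,v\rangle=2$. After adding a multiple of $\mathbf 1$, we have $\langle w^\pm,v\rangle=\pm1$. Put $v^\pm=\pm v-\frac12\mathbf 1$. These vectors are drifts by Lemma 3, they are orthogonal to $b$, and their sum is $-\mathbf 1$. Lemma 4 gives a contradiction.

The interior case shows that each cell has a single share vector. Now suppose the shares differ across a wall with normal $a$. The claim holds at every point of a relatively open piece of the wall. So $\gamma_i^\circ/\gamma_j^\circ$ is constant on that piece for any two indices in the support of $a$. Since the wall contains $\mathbf 1$, it is the hyperplane $\gamma_i=\gamma_j$, and only $w_i$ and $w_j$ change across it.

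Hence the shares depend only on the order of the margins. Define $\nu(S)=\sum_{i\in S}w_i$, using any order that places $S$ on top. Two such orders are connected by adjacent swaps within $S$ or within its complement, and these swaps preserve the sum. So $\nu$ is well defined. It is a capacity because the shares are nonnegative and sum to one. It is clearly the unique type of $A$.

For the second statement, Lemma 2 gives $-\log\|G_i\|=\rho^k(\gamma_i(\bar\theta)+o(1))$. If $u$ is the limiting frame, regularity gives $\dot\theta\to d_C(u)$, so $\bar\theta=d_C(u)$. By Lemma 2, $u_i$ is a positive multiple of some $h_i\in D_i(\bar\theta)$, and $\langle h_i,\bar\theta\rangle=k\gamma_i(\bar\theta)>0$. Thus $u$ is cooperative, and $\bar\theta=\sum_iw_i^\nu h_i/(k\gamma_i(\bar\theta))$. ∎

### C Proof of Theorem 2

The function $M$ is continuous, concave, nondecreasing and homogeneous of degree one. The maximizers in (2) form a convex subset of the unit sphere, so there is exactly one. By the maximum theorem, $A_M$ is continuous.

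A unit vector $d$ with $\sigma_i=\langle G_i,d\rangle\ge0$ is this maximizer if and only if there is $\alpha\ge0$ with

$$d=\sum_i\alpha_iG_i,\qquad M(\sigma')\le M(\sigma)\langle\alpha,\sigma'\rangle\quad\text{for all }\sigma'\ge0.\tag{8}$$

Necessity is the Lagrange condition, with $M(\sigma)\alpha$ a supergradient of $M$ on the orthant. Sufficiency follows from Cauchy–Schwarz.

Below, $c$ and $C$ denote positive constants, and $L\phi=(L_i\phi_i)_i$. For each node $v$, put $P_v=-\log M_v(L)-1$. Induction on the tree gives $P_a=\Lambda_a(\phi)+O(1)$.

**Lemma 5.** *(i) In (8), $\alpha_i\sigma_i=\sum_a\mu_aw_i^a$, where $w^a$ is a probability vector on the leaves of tree $a$ and*

$$w_i^a\le C\exp\big(-c\,|\log(\sigma_i/M_a(\sigma))|\big).$$

*(ii) For each $\phi_0>0$ there is $B\ge0$ such that, whenever all $\phi_i\ge\phi_0$,*

$$M_a(L\phi)\ge M_a(L)\max\{\phi_0,P_a-B\}.$$

*Proof.* (i) Hold the zero coordinates of $\sigma$ fixed, and apply the chain rule for supergradients in the others. Then $w_i^a$ is a sum, over paths from the root to leaves labelled $i$, of products of edge weights. The weights below each node sum to one. At a minimum node they are supported on children with $M_c=M_v$. At any other node they equal $\kappa_c(M_c/M_v)^p$. This is at most one, and hence at most $\kappa_c^{-1}e^{-|p||\log(M_c/M_v)|}$. Multiply along the path and use the triangle inequality.

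(ii) Put $N_v=M_v(L\phi)/M_v(L)$. Both $N_v$ and $P_v$ are at least $\phi_0$. We prove $N_v\ge P_v-O(1)$ by induction. At leaves, equality holds with no error.

For finite $p$, we have $N_v^p=\sum_ce_cN_c^p$, where the weights $e_c=\kappa_ce^{p(P_v-P_c)}$ sum to one. If $p>0$, every $P_c\ge P_v-O(1)$, and $N_v\ge\min_cN_c$ suffices.

If $p=-r<0$, put $t_c=(P_v-N_c)_+$. By induction, $e_c\le Ce^{-rt_c}$. The mean value theorem gives

$$(P_v/N_c)^r\le1+\frac{rt_c}{P_v}\Big(1+\frac{t_c}{\phi_0}\Big)^{r+1}.$$

Averaging with the weights $e_c$ gives $(P_v/N_v)^r\le1+C/P_v$. Hence $N_v\ge P_v-C/r$.

If $p=-\infty$, then $N_v=e^tN_c$ for some child $c$, where $t=P_v-P_c\ge0$. Therefore

$$N_v\ge N_c+\phi_0(e^t-1)\ge P_v-O(1)-t+\phi_0(e^t-1)\ge P_v-O(1).\qquad∎$$

**Proof of existence.** The set of allowed velocities need not be convex, so we argue by smoothing. Mollify each $L_i$ at scale $h$, and call the negative gradients $G_i^h$. Choose $\ell$ strictly between $\max_iL_i(\theta_0)$ and $1/e$. On the compact set $\{\max_iL_i\le\ell,\ \rho\le\|\theta_0\|+2\}$, Lemma 2 gives $\langle G_i^h,\theta\rangle\ge c$ for small $h$.

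Peano's theorem gives trajectories $\theta^h$ for the smoothed losses. These losses do not increase and the speed is one, so $\theta^h$ stays in this set for $t\in[0,1]$. Choose measurable multipliers $\alpha^h$ in (8). They are bounded, since $\sum_i\alpha_i^h\langle G_i^h,\theta^h\rangle\le\|\theta^h\|$.

Along a subsequence, $\theta^h\to\theta$ uniformly, while $\alpha^h$, $\sigma^h$ and $\alpha_i^hG_i^h$ converge weakly in $L^2$. Mazur's lemma and upper semicontinuity of $\partial L_i$ give, almost everywhere,

$$\dot\theta=\sum_i\alpha_iG_i,\qquad G_i\in-\partial L_i(\theta),\qquad\|\dot\theta\|\le1.$$

The losses converge uniformly, so the chain rule gives $\sigma_i=-\dot L_i=\langle G_i,\dot\theta\rangle$.

For each $\sigma'$, the inequality in (8) defines a closed convex set of pairs $(\sigma,\alpha)$, because it is a superlevel set of a product of nonnegative concave functions. It therefore holds in the limit. In particular $M(\sigma)>0$, and taking $\sigma'=\sigma$ gives $\|\dot\theta\|^2=\langle\alpha,\sigma\rangle\ge1$. So $\dot\theta$ is a unit vector satisfying (8). Repeat on successive unit intervals. ∎

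**Proof of (a).** We construct a smoothed margin, following the approach of Lyu and Li (2020). The losses do not increase, so all $\phi_i\ge\phi_0:=\min_i\phi_i(\theta_0)$. Define $\chi$ by $\chi'(x)=1/\max\{\phi_0,x-B\}$, with $\chi(x)=\log(x-B)$ for large $x$. Put

$$U=\sum_a\mu_a\chi(P_a),\qquad V=U-k\log\rho,\qquad\beta=\langle\dot\theta,\hat\theta\rangle=\dot\rho\in(0,1].$$

Concave homogeneous functions are superadditive, and $\dot L=-\sigma$. Hence $\dot P_a\ge M_a(\sigma)/M_a(L)$. Lemma 5(ii) and the AM–GM inequality give

$$\dot U\ge\sum_a\mu_a\frac{M_a(\sigma)}{M_a(L\phi)}\ge\frac{M(\sigma)}{M(L\phi)}.$$

Now apply (8) to $\sigma_i'=\langle G_i,\hat\theta\rangle$, which is at least $kL_i\phi_i/\rho$ by Lemma 2. This yields

$$\frac{M(\sigma)}{M(L\phi)}\ge\frac{k}{\rho\beta},\qquad\text{and so}\qquad\dot V\ge\frac{k(1-\beta^2)}{\rho\beta}.\tag{9}$$

Each $\chi(P_a)\le k\log\rho+C$, so $V$ increases to a finite limit. Also $\dot U\ge k/(\|\theta_0\|+t)$, which forces $\rho=\Theta(t)$. Since $V$ is bounded below, every $P_a=\Theta(\rho^k)$. By Lemma 2, $W_{\nu_M}(\gamma(\hat\theta))=(1+o(1))e^V$. Finally $\|d\hat\theta/dt\|^2=(1-\beta^2)/\rho^2$, so integrating (9) bounds the integral. ∎

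**Proof of (b).** Lemma 2 gives $\bar\gamma\ge0$. In the time $\int dt/\rho$, the direction $\hat\theta$ moves at speed at most one. It therefore spends infinite time in every neighborhood of $\bar\theta$. By (9), $1-\beta^2$ is integrable in this time. So there is a sequence of times along which both $\hat\theta$ and $d=\dot\theta$ tend to $\bar\theta$. Pass to a subsequence on which the $g_i$ and $w^a$ converge.

Write $d=\sum_i\lambda_ig_i$ with $\lambda_i=\alpha_iL_i\rho^{k-1}$, and put $s_i=\langle g_i,d\rangle$. Then

$$\lambda_is_i=\sum_a\mu_aw_i^a,\qquad s_i\to k\bar\gamma_i.$$

Each ratio $M_a(\sigma)/M_a(L)$ is $O(\rho^{k-1})$. By (9) and Lemma 5(ii), their weighted geometric mean is at least $c\rho^{k-1}$. So each is $\Theta(\rho^{k-1})$. If $\bar\gamma_i>0$, it follows that

$$\log(\sigma_i/M_a(\sigma))=P_a-\phi_i+O(1).$$

By Lemma 5(i), $w_i^a\to0$ unless $\bar\gamma_i=\Lambda_a(\bar\gamma)$.

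The multipliers of positive margins are bounded. If the others were unbounded, dividing $d=\sum_i\lambda_ig_i$ by their sum would put $0$ in the excluded convex hull. So they are bounded, and their shares $\lambda_js_j$ tend to zero. Passing to the limit gives (3). ∎

**Private heads in Corollary 1.** Suppose $\bar\gamma_i>0$ differs from every $\Lambda_a(\bar\gamma)$. The preceding proof gives $\lambda_i\to0$, without using the convex hull condition. The private block of $d$ then tends to zero, so that block of $\bar\theta$ is zero. This contradicts $\bar\gamma_i>0$. Apply this with $\Lambda=\min$, which is positive by (a), and with $\Lambda=\max$. ∎

**Proof of (c).** Like Ji and Telgarsky (2020), we use Kurdyka's inequality. Put $r=\rho^{-k/2}$, $\Delta=\|d-\hat\theta\|$ and $E=V-r^2$. Since $\beta=1-\Delta^2/2$, (9) gives, at late times,

$$\rho\dot E\ge c(\Delta+r)^2.\tag{10}$$

So $E$ strictly increases to a limit $E_\infty$.

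Fix a neighborhood $\mathcal N$ of the given limit point on which all margins are bounded below by a positive constant. Consider late times with $\hat\theta\in\mathcal N$. Formal differentiation of $U$, using the selected subgradients, gives a vector $H$ with

$$\rho H=\sum_a\mu_a\sum_iw_i^a(L)\,\frac{\rho^kg_i}{P_a-B},\qquad w_i^a=\frac{\partial\log M_a}{\partial\log\sigma_i}.$$

The bound in Lemma 5(i) gives $w_i^a(L)\le Ce^{-c|\phi_i-P_a|}$. With Lemma 2, this shows $\langle H,\theta\rangle=k+O(r^2)$.

We claim also that

$$\rho H=kd+O(\Delta+r^2).\tag{11}$$

Both vectors are bounded, so we may assume that $\Delta$ is small. Then $s_i=k\phi_i/\rho^k+O(\Delta+r^2)=\Theta(1)$, and

$$d=\sum_a\mu_a\sum_iw_i^a(\sigma)\,g_i/s_i.$$

Up to a common factor, $\sigma_i=L_ie^{\tau_i}$, where $\tau_i=\log(\rho^ks_i/(kP_a))$. These numbers are bounded, and

$$|\tau_i|\le C\big(\Delta+r^2(1+|\phi_i-P_a|)\big).$$

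The path formula in Lemma 5 gives $|\partial w_j^a/\partial\log\sigma_i|\le Cw_j^a$. By symmetry of second derivatives, the same bound holds for $|\partial w_i^a/\partial\log\sigma_j|$. Integrating from $\log L$ to $\log L+\tau$ gives

$$\|w^a(\sigma)-w^a(L)\|\le C\sum_je^{-c|\phi_j-P_a|}|\tau_j|=O(\Delta+r^2).$$

The same sum, plus $O(r^2)$, bounds the effect of replacing $k/s_i$ by $\rho^k/(P_a-B)$. This proves (11).

Now use the bounded coordinates $z=(1+r)\hat\theta$ on $\{\rho>1\}$. By (11), the formal gradient of $E$ has angular part $O(\Delta+r^2)$. Its radial part is $O(r^2)/r=O(r)$.

Take a common stratification for the $L_i$. By the projection formula, the gradient of $E$ along the current stratum is $O(\Delta+r)$ in these coordinates. Apply Kurdyka's inequality to $E_\infty-E$ on the part of each stratum where it is positive, and let $\psi$ be the sum of the resulting functions. By (10),

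$$-\frac{d}{dt}\psi(E_\infty-E)\ge\frac{c(\Delta+r)}{\rho}\ge c\,\Big\|\frac{d\hat\theta}{dt}\Big\|$$

at late times with $\hat\theta\in\mathcal N$. The left side is nonnegative at all late times. So the length travelled inside $\mathcal N$ after time $t$ tends to zero. Since $\hat\theta$ comes arbitrarily close to the limit point, it eventually stays in $\mathcal N$ and converges. ∎

### D Proofs of Theorem 3 and Corollary 3

**Proof of Theorem 3.** Let $0=t_0<t_1<\dots<t_N=1$ be the values of $\nu$, and put $\mu_a=t_a-t_{a-1}$. Let $M_a$ be the harmonic mean, over all sets $S$ with $\nu(S)\ge t_a$, of the arithmetic means of $(\sigma_i)_{i\in S}$. Then

$$\Lambda_a(\gamma)=\max_{S:\,\nu(S)\ge t_a}\ \min_{i\in S}\gamma_i.$$

By monotonicity of $\nu$, we have $\Lambda_a(\mathbf 1_S)=1$ exactly when $\nu(S)\ge t_a$. So $\nu_M=\nu$.

The rule $A_M$ is equivariant, and it lies in the required cone by (8). A feasible $\sigma$ with $M(\sigma)>0$ is optimal exactly when $\sum_a\mu_aM_a(\sigma')/M_a(\sigma)\le1$ for all feasible $\sigma'$. Necessity follows from concavity along the segment to $\sigma'$, and sufficiency from AM–GM. This condition is semialgebraic even for irrational $\mu_a$. So $A_M$ is an aggregator.

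Take a cooperative frame and a point $y$ in its cell. Then $\log\sigma_i=-Ry_i+O(1)$ and $\log M_a(\sigma)=-R\Lambda_a(y)+O(1)$. By Lemma 5(i), the limiting share of objective $i$ is the sum of those $\mu_a$ with $\Lambda_a(y)=y_i$. This equals $w_i^\nu(y)$, so $A_M$ has type $\nu$. It is continuous, and Theorem 2(a) excludes cycling. ∎

**Proof of Corollary 3.** Take $m=n=2$. Let objective 1 be the adversarial loss, with priority on conflict. The AdvIBP direction is unchanged by rescaling either gradient, and it is continuous at non-orthogonal frames. Such frames are therefore regular. We use two modes:

- The gradients $(1,1)$ and $(1,-4)$ conflict. The direction is proportional to $(4,1)$, so $(1,-4)$ is a drift.
- The gradients $(1,-\frac12)$ and $(1,1)$ agree. Their bisector has a positive second coordinate, so $(-\frac32,3)$ is a drift.

The two drifts sum to $(-\frac12,-1)$. Apply Lemma 4 with $\gamma^\circ=(2,1)$. Here $\xi$ is absent, so the cycling margins are piecewise linear. They satisfy $q_2\le q_1$.

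It remains to realize them as an adversarial margin and an IBP margin. Use one positively labelled scalar input $0$, perturbed within $[-\epsilon,\epsilon]$. On input $x$, the trainable layer outputs $\theta$ and $x\theta$. Frozen ReLU layers compute $q_1(\theta)$ and $q_2(\theta)$, as they can compute any continuous piecewise linear function (Arora et al. 2018). They also compute two copies $h,h'$ of

$$\mathrm{ReLU}\big(q_1(\theta)-q_2(\theta)-C\|x\theta\|_1\big).$$

For large $C$, IBP assigns each copy the interval $[0,q_1-q_2]$. The output $q_1+h-h'$ equals $q_1$ for every $x$, while its IBP lower bound is $q_2$.

Every attack is thus exact and has zero input gradient. The attack-strength test of AdvIBP therefore always gives priority to the adversarial loss, as assumed. ∎
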